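# The price of negative Fisher curvature in off-the-grid compressed sensing

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how far the Fisher-metric guarantees of Poon, Keriven and Peyré can be improved on a hyperbolic parameter space. Our examples are the location–scale families on $\mathbb R^n$ whose root density is positive, radial and Schwartz. For $s$ spikes and curvature $-1$, we find three different separation thresholds, each up to an additive constant: $\frac2n\log s$ for support stability (real data, many measurements), $\frac2n\log\log s$ for conditioning, and a constant for stability in partial transport. On a ball of large radius $R$, bounded features give the last property with $O(sR)$ measurements. For $s\le e^{R/16}$, unit amplitudes and constant noise, every decoder needs $\Omega(sR/\log 2s)$. In particular, the published logarithmic dependence on the diameter fails without an assumption on volume growth.

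## I. INTRODUCTION

Fix a compact set $\mathcal X\subset\mathbb R^d$ and random features $\varphi_\omega:\mathcal X\to\mathbb C$ with $\mathbb E|\varphi_\omega(x)|^2=1$. Draw $\omega_1,\dots,\omega_m$ independently from a law $\Lambda$, and put $\Phi\mu=m^{-1/2}(\int\varphi_{\omega_k}d\mu)_{k\le m}$. An unknown measure $\mu_0=\sum_{j=1}^sa_j\delta_{x_j}$ is observed through $y=\Phi\mu_0+w$, with $\|w\|\le\delta$, and is estimated by solving

$$\min_{\mu\in\mathcal M(\mathcal X)}\ |\mu|(\mathcal X)+\frac1{2\lambda}\|\Phi\mu-y\|^2 .\tag{1}$$

### A. Previous works and contributions

Following the Fourier results of [3], [4], Poon, Keriven and Peyré [1], [2] proved support stability and partial transport stability for general features. They require the spikes to be far enough apart, in the Fisher metric, for the limit kernel to fall to $O(1/s)$. Their sampling bound contains $\log(N^d/\rho)$, where $\rho$ is the failure probability and $N$ is proportional to the Fisher diameter of $\mathcal X$ [2, (2.2)–(2.3)].

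Their three examples all have flat metrics. The Gaussian family with unknown mean and variance, whose metric is hyperbolic, is left for future work in [2]. It has since been studied in [5], under a separation that also grows with $s$.

For hyperbolic location–scale models, we show that the separation of [2] has the right order for support stability, whereas transport stability needs no dependence on $s$ at all. We also show that the number of measurements must grow linearly with the diameter, and quadratically for Fourier sampling. Both rates are attained. The flat examples of [1], [2] are unaffected.

Several tools are borrowed. The gap between separation and conditioning is modelled on the classical contrast between interpolation in Hardy spaces [6] and in Bergman or coorbit spaces [7], [8]. We use wavelet estimates as in [9], the pre-certificate criterion of [10], and a counting argument in the spirit of [11]. Certificates built from an auxiliary kernel appear in [3], [12]. We adapt the golfing scheme [13], [14], [1] to an ill-conditioned Gram matrix by running it in $\ell^4$.

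## II. THE FISHER METRIC

Let $n\ge1$, $d=n+1$, $\mathbb H=\mathbb R^n\times(0,\infty)$ and $o=(0,1)$. For $x=(t,\sigma)\in\mathbb H$, write $f_x(z)=\sigma^{-n/2}f((z-t)/\sigma)$. Fix a positive radial Schwartz function $g$ with $\|g\|_2=1$, such as a Gaussian. Our limit kernel is

$$K(x,x')=\langle g_x,g_{x'}\rangle_{L^2}.$$

Constants, including those in $\lesssim$, may depend on $g$ and $n$.

The metric $H_x=\nabla_1\nabla_2K(x,x)$ is a quarter of the Fisher information of the densities $g_x^2$. By symmetry, and because $\|g_x\|_2=1$, the function $g_x$ and its $d$ partial derivatives in $x$ are mutually orthogonal. After dilating $g$, which only reparametrises the family, we have $H_x=b^2\sigma^{-2}I$ for some $b>0$. We measure lengths by $\operatorname{dist}=d_H/b$. This is the hyperbolic distance:

$$2\cosh\operatorname{dist}(x,x')=\frac{\sigma^2+\sigma'^2+|t-t'|^2}{\sigma\sigma'}.\tag{2}$$

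A set is *$\Delta$-separated* if its pairwise distances are at least $\Delta$. We always take $\Delta\ge1$ and write $\theta=e^{-n\Delta/2}$. The domain $\mathcal X$ is the closed ball of radius $R$ about $o$, with $R\ge R_0$ for a large constant $R_0$. It is convex in both the hyperbolic and the Euclidean sense.

The normalised derivatives are $D^\alpha=(\sigma/b)^{|\alpha|}\partial^\alpha$, and $\|F\|_{C^k}=\max_{|\alpha|\le k}\sup_{\mathcal X}|D^\alpha F|$. These derivatives, the kernel and the distance are invariant under horizontal translations and dilations. We have $D^\alpha g_x=(g^\alpha)_x$ with $g^\alpha$ Schwartz. The functions of order zero and one are denoted $g^0=g,g^1,\dots,g^d$, and are orthonormal. Given $S=\{x_j\}$, let $\Upsilon$ be the Gram matrix of the functions $g^a_{x_j}$, and let $\Psi F$ list the values and normalised first derivatives of $F$ on $S$.

By *features* we mean $C^3$ functions on the ball of radius $2R$ such that $\mathbb E[\overline{\varphi_\omega(x)}\varphi_\omega(x')]=K(x,x')$. Let $L$ be the supremum of $|D^\alpha\varphi_\omega|$ over that ball, over $\omega$, and over $|\alpha|\le3$. There are two main examples.

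1. *Wavelet features.* Let $(w_i)$ be a real orthonormal wavelet basis of Schwartz functions with all moments zero [15]. Set $\varphi_\omega(x)=\sum_i\omega_i\langle w_i,g_x\rangle$, with independent uniform signs $\omega_i$. Parseval's identity gives the kernel $K$, and Lemma 1 below gives $L\lesssim1$, uniformly in $R$.

2. *Fourier features.* For a positive density $\Lambda$ on $\mathbb R^n$, set $\varphi_\omega(x)=\widehat{g_x}(\omega)/\sqrt{\Lambda(\omega)}$, using the unitary Fourier transform. The choice
$$\Lambda(\omega)\propto\int_{e^{-2R-1}}^{e^{2R}}\frac{\sigma^n}{(1+\sigma|\omega|)^{n+1}}\frac{d\sigma}\sigma$$
gives $L^2\lesssim R$. Indeed, the normalising constant is $O(R)$, and $|D^\alpha\widehat{g_x}(\omega)|^2\lesssim\sigma^n(1+\sigma|\omega|)^{-n-1}$.

## III. RESULTS

We begin with support stability. For this result the features, amplitudes and noise are real, $L<\infty$, and the spikes are interior to $\mathcal X$. Call $\mu_0$ *support stable* if, for small $\lambda$ and $\|w\|/\lambda$, problem (1) has a unique solution with as many spikes as $\mu_0$, whose parameters tend to those of $\mu_0$ as $\lambda,\|w\|/\lambda\to0$.

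**Theorem 1.** *In this real setting, there is a constant $C$ such that the following hold.*

*(i) A fixed measure with at most $s$ spikes, separated by $\frac2n\log s+C$, is almost surely support stable for all large $m$.*

*(ii) If $s\ge C$ and $R\ge C\log s$, there is a positive measure with at most $s$ spikes, separated by $\frac2n\log s-C$, for which support stability almost surely fails for all large $m$, even with $w=0$.*

Conditioning has an exponentially smaller threshold.

**Theorem 2.** *(i) Every $\Delta$-separated set of at most $s$ points satisfies*
$$\|\Upsilon-I\|_{2\to2}\lesssim\sqrt{\theta\log2s}+\theta\log2s .$$

*(ii) For all $s,\Delta\ge1$, there is a $\Delta$-separated set of at most $s$ points, within distance $O(\log 2s)$ of $o$, and there are real amplitudes with $a_1=1$, such that*
$$\Big\|\sum_ja_jg_{x_j}\Big\|_2^2\lesssim s^{-c\theta}.$$

Thus conditioning breaks down when $\theta\log s\asymp1$, that is, at $\Delta=\frac2n\log\log s+O(1)$.

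We turn to the number of measurements. A decoder, which sees $y$ and the $\omega_k$, *locates* $\mu_0$ at level $\delta$ if, for every $\|w\|\le\delta$, it returns $s$ points such that at least half the spikes are within distance $1$ of a returned point.

**Theorem 3.** *Let $\Delta\le R/4$, $s\le e^{R/16}$ and $0<\kappa\le1$. Draw the amplitudes independently and uniformly on the unit circle. Suppose that, for each $\Delta$-separated support of size $s$, a given decoder locates $\mu_0$ at level $\kappa\sqrt s$ with probability at least $1/2$. Then, for any features,*
$$m\gtrsim \frac{sR}{\log(2/\kappa)}.$$
*For Fourier features with any positive density, $m\gtrsim sR^2/\log^2(2/\kappa)$.*

This gives a counterexample to [2, Theorem 1], restated as Theorem 1 of [1]. The kernel $K$ is admissible with constants independent of $R$ (Section IV-A). For wavelet features and $s=1$, that theorem would locate a spike at a constant noise level from $O(\log R)$ measurements. Theorem 3 requires $\Omega(R)$. The reason is that $N^d$ does not bound the covering numbers of a hyperbolic ball.

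Our main result gives recovery below both separation thresholds, with arbitrary signs. Let $B_j$ be the ball of radius $1/2$ about $x_j$.

**Theorem 4.** *There is a constant $\Delta_0$, independent of $s$ and $R$, with the following property. Take any features with $L<\infty$, and fix a $\Delta_0$-separated complex measure $\mu_0$ with support $S$ of size $s$. Suppose that*
$$m\gtrsim L^2s\,(R+\log L)\log(2/\rho).$$
*Then, with probability at least $1-\rho$, for all $\delta>0$ and $\|w\|\le\delta$, every solution $\hat\mu$ of (1) with $\lambda=\delta/\sqrt s$ satisfies*

$$\int\min\{1,\operatorname{dist}(x,S)^2\}\,d|\hat\mu|+\Big(\sum_j|\hat\mu(B_j)-a_j|^2\Big)^{1/2}\lesssim\sqrt s\,\delta .\tag{3}$$

The integral controls the partial transport cost of moving the mass in each $B_j$ to $x_j$ and deleting the rest.

For unit-modulus amplitudes and a small constant $\delta$, (3) locates $\mu_0$. It suffices to return the support of any separated measure with $s$ unit-modulus amplitudes that also satisfies (3) for this $\hat\mu$; it misses $O(s\delta)$ spikes. Theorem 3 with $\kappa\asymp s^{-1/2}$ then gives the lower bounds in Table I.

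The measure $\mu$ of Theorem 2(ii) has $\mathbb E\|\Phi\mu\|^2\lesssim s^{-c\theta}$, so polynomially small noise makes $\mu$ and $2\mu$ indistinguishable. Hence, at constant separation, no decoder can replace $\sqrt s$ by $s^{o(1)}$ in the amplitude bound.

| Quantity | Necessary | Sufficient |
|---|---|---|
| $\Delta$, support stability | $\frac2n\log s-O(1)$ | $\frac2n\log s+O(1)$ |
| $\Delta$, conditioning | $\frac2n\log\log s-O(1)$ | $\frac2n\log\log s+O(1)$ |
| $\Delta$, bound (3) | | $O(1)$ |
| $m$, features with $L\lesssim1$ | $sR/\log2s$ | $sR$ |
| $m$, Fourier features, best density | $sR^2/\log^22s$ | $sR^2$ |

**TABLE I.** Worst-case requirements under the assumptions of Theorems 1–4. The last two rows give orders of magnitude for (3) at constant failure probability, with $s\le e^{R/16}$. We do not close their logarithmic gaps in $s$.

## IV. PROOFS

### A. Kernel estimates

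Let $\mathcal S_0$ be the Schwartz functions orthogonal to all polynomials of degree less than $n$. For points $x,x'$, define $k\in\mathbb Z$ by $2^k\le\sigma'/\sigma<2^{k+1}$, and put $v=|t-t'|/\max(\sigma,\sigma')$. Let $S_k(x)$ be the points $x'\in S$ with a given $k$.

**Lemma 1.** *Let $f,h$ be Schwartz and let $S$ be $1$-separated. With constants depending on $f,h$,*

$$|\langle f_{x'},h_x\rangle|\lesssim2^{-|k|n/2}(1+v)^{-n-2}\lesssim e^{-n\operatorname{dist}(x,x')/2},\tag{4}$$

$$\sum_{x'\in S_k(x)}|\langle f_{x'},h_x\rangle|\lesssim2^{|k|n/2}.\tag{5}$$

*If $f\in\mathcal S_0$, then for $r\ge0$,*

$$\sum_{x'\in S_k(x),\ \operatorname{dist}(x,x')\ge r}|\langle f_{x'},h_x\rangle|\lesssim e^{-r/8}\,2^{-3|k|n/8}.\tag{6}$$

*The same bounds hold for the dyadic grid $S=\{(2^il,2^i):i\in\mathbb Z,\ l\in\mathbb Z^n\}$.*

*Proof.* For the first bound, assume by symmetry and invariance that $x=o$ and $\sigma'\le1$. The inner product is $\sigma'^{n/2}\int f(z)h(t'+\sigma'z)\,dz$. Now use $1+|t'|\le(1+|t'+\beta z|)(1+|z|)$ for $0\le\beta\le1$. If $f\in\mathcal S_0$ and $k<0$, first subtracting the Taylor polynomial of $h$ at $t'$ gains a factor $2^{kn}$. The second bound in (4) follows from $e^{\operatorname{dist}(x,x')}\lesssim2^{|k|}(1+v)^2$.

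By (2), two $\Delta$-separated points whose scales are within a factor $2$ satisfy

$$|t'-t''|^2\ge2\sigma'\sigma''(\cosh\Delta-5/4)\gtrsim\sigma'^2e^\Delta.\tag{7}$$

Hence $\sum_{S_k(x)}(1+v)^{-n-1}\lesssim\max(1,2^{-kn})$, and this also holds for the dyadic grid. This proves (5). For (6), use the gain $2^{kn}$ when $k<0$, and multiply each term by $e^{-r/8}2^{|k|/8}(1+v)\gtrsim1$. ∎

The function $K(o,x)=1-\frac12\|g_x-g\|_2^2$ is positive, has Hessian $-b^2I$ at $o$, and tends to zero at infinity. It equals $1$ only at $o$: if $g_x=g$ with $x\ne o$, iterating the corresponding affine map contradicts (4). So there are $r_*<1/2$ and $\varepsilon_0>0$ such that:

- within distance $r_*$ of $o$, we have $K(o,\cdot)\ge1/2$ and $\nabla^2K(o,\cdot)\preceq-b^2I/2$;
- elsewhere, $K(o,\cdot)\le1-\varepsilon_0$.

By (4), all normalised derivatives of $K$ are bounded and decay exponentially. Also $\|I-H_x^{-1/2}H_{x'}^{1/2}\|=|1-\sigma/\sigma'|\lesssim\operatorname{dist}(x,x')$ for nearby points. Thus $K$ is admissible in the sense of [2, Definition 1], with separation $O(\log 2s)$ and constants independent of $R$.

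**Lemma 2.** *There are $\varepsilon_*,c_*>0$ with the following property. Let $S\subset\mathcal X$ be $1$-separated, and suppose $\eta(x_j)=u_j$, $|u_j|=1$ and $\nabla\eta(x_j)=0$. Suppose that at each $x\in\mathcal X$, with $x_j$ a nearest point of $S$,*

$$\max_{|\alpha|\le2}|D^\alpha(\eta-u_jK(x_j,\cdot))(x)|\le\varepsilon_*.\tag{8}$$

*Then, on $\mathcal X$,*

$$|\eta(x)|\le1-c_*\min\{1,\operatorname{dist}(x,S)^2\}.\tag{9}$$

*Proof.* Beyond distance $r_*$ from $S$, we have $|\eta|\le1-\varepsilon_0+\varepsilon_*$. Near $x_j$, reduce to $x_j=o$ and $u_j=1$. Taylor's formula gives $0\le\operatorname{Re}\eta\le1-c|x-o|^2$ and $|\operatorname{Im}\eta|\le C\varepsilon_*|x-o|^2$. Take $\varepsilon_*$ small. ∎

### B. Proof of Theorem 1

We first recall the criterion of [10]. Let $\Gamma$ have as columns the vectors $\Phi\delta_{x_j}$ and their normalised first derivatives. Let $u$ list the values $\operatorname{sign}a_j$ and zero derivatives. When $\Gamma$ is injective, put $\hat p=\Gamma(\Gamma^\top\Gamma)^{-1}u$ and $\hat\eta=\Phi^\top\hat p$.

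Solutions of (1) are real, since taking the real part of a non-real measure lowers the objective. A solution $\mu'$ with parameters $(a',x')$ near $(a,x)$ must satisfy
$$\Gamma_{x'}^\top(y-\Phi\mu')=\lambda u.$$
At $\lambda=0$ and $w=0$, the Jacobian in $(a',x')$ is $-\Gamma^\top\Gamma$ times an invertible diagonal matrix. So this equation has a unique nearby root, at distance $O(\lambda+\|w\|)$. As $\lambda,\|w\|/\lambda\to0$, the vector $p'=(y-\Phi\mu')/\lambda$ stays bounded and approaches the range of $\Gamma$. Hence $p'\to\hat p$. The root solves (1) exactly when $|\Phi^\top p'|\le1$ on $\mathcal X$.

Support stability therefore fails if $\sup|\hat\eta|>1$. It holds if $\hat\eta$ satisfies (8). Indeed, the Hessian bound and the far bound in the proof of Lemma 2 persist under small perturbations, so $|\Phi^\top p'|<1$ away from the $x_j'$. Injectivity of $\Gamma_{x'}$ then gives uniqueness.

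If $\Upsilon$ is invertible, the law of large numbers and equicontinuity show that almost surely $\Gamma^\top\Gamma\to\Upsilon$ and $\hat\eta\to\eta$ in $C^2$, where
$$\eta(x)=\sum_{j,a}(\Upsilon^{-1}u)_{ja}\langle g^a_{x_j},g_x\rangle.$$
It remains to study $\eta$.

*(i)* Let $\Delta\ge2$ and fix $x$. All spikes except a nearest one are at distance at least $\Delta/2$ from $x$. Take two spikes at distances $r_1,r_2\in[\Delta/2+l,\Delta/2+l+1)$, seen from $x$ at angle $\phi$. The hyperbolic cosine rule gives
$$\cosh\Delta\le\cosh1+\sinh r_1\sinh r_2\,(1-\cos\phi),$$
so $\phi\gtrsim e^{-l}$. This shell therefore holds $O(e^{nl})$ spikes. By (4), for $|\alpha|\le2$,
$$\sum_{j\text{ not nearest}}|\langle g^a_{x_j},g^\alpha_x\rangle|\lesssim e^{-n\Delta/4}\sum_{l\ge0}\min(s,e^{nl})\,e^{-nl/2}\lesssim\sqrt{s\theta}.$$
For $\Delta\ge\frac2n\log s+C$, this is as small as we wish. Then $\Upsilon^{-1}u-u$ is small in $\ell^\infty$, and $\eta$ satisfies (8) with $\varepsilon_*/2$.

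*(ii)* Put $\Delta=\frac2n\log s-C'$, $\ell=e^{\Delta/2}$ and $N=\lfloor s^{1/n}\rfloor$. Place unit masses at $(\ell j,1)$ for $j\in\{0,\dots,N-1\}^n$. By (2), they are $\Delta$-separated. By (4), $\|\Upsilon-I\|_{\infty\to\infty}\lesssim\ell^{-n-2}$, which tends to zero as $s\to\infty$ with $C'$ fixed.

Consider the wide atom at $x^*=(0,N\ell)$. Positivity of $g$ gives $K(x_j,x^*)\gtrsim(N\ell)^{-n/2}$, while $|\langle g^a_{x_j},g_{x^*}\rangle|\lesssim(N\ell)^{-n/2}$. For large $s$, therefore,
$$\eta(x^*)\gtrsim N^n(N\ell)^{-n/2}\gtrsim e^{nC'/4}.$$
For large $C'$, this forces $\eta(x^*)>1$. All the points used lie within $O(\log s)$ of $o$. ∎

### C. Proof of Theorem 2

*(i)* Let $P_\sigma(z)=c_n\sigma(\sigma^2+|z|^2)^{-(n+1)/2}$ be the Poisson kernel, so that $P_\sigma*P_{\sigma'}=P_{\sigma+\sigma'}$. We use Carleson's embedding theorem [16, Ch. II, §2]: if a positive measure $\nu$ on $\mathbb H$ satisfies $\nu(Q\times(0,\ell])\le A\ell^n$ for every cube $Q$ of side $\ell$, then $\int|P_\sigma*f(t)|^2d\nu\lesssim A\|f\|_2^2$.

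Apply it to $\nu=\sum_j\sigma_j^n\delta_{(t_j,\tau\sigma_j)}$, with $\tau\ge1$. By (7), the number of points with $t_j\in Q$ and $2^{-k-1}\ell<\tau\sigma_j\le2^{-k}\ell$ is at most $\min\{s,C(1+\theta\tau^n2^{kn})\}$. Use the second bound for $k\le\log_2s$ and the first for larger $k$. This gives $A\lesssim\tau^{-n}+\theta\log2s$. By duality, the function $F_\tau=\sum_j|c_j|\sigma_j^{n/2}P_{\tau\sigma_j}(\cdot-t_j)$ satisfies

$$\|F_\tau\|_2^2\lesssim(\tau^{-n}+\theta\log2s)\|c\|_2^2.\tag{10}$$

If the scales occupy at most $J$ octaves, the same count allows $J$ in place of $\log2s$.

Take $\tau=e^{\Delta/2}$. If $i\ne j$ and $\sigma_i\le\sigma_j$, then (2) gives $\tau^2\sigma_i^2\le\sigma_i^2+\sigma_j^2+|t_i-t_j|^2$. By (4), the $(i,j)$ block of $\Upsilon$ is thus bounded by a constant times
$$(\sigma_i\sigma_j)^{n/2}P_{\sigma_i+\sigma_j}(t_i-t_j)\lesssim(\sigma_i\sigma_j)^{n/2}P_{\tau\sigma_i+\sigma_j}(t_i-t_j).$$
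For $c=(c_j)$ with $c_j\in\mathbb C^{d+1}$, it follows that $|c^*(\Upsilon-I)c|\lesssim\langle F_\tau,F_1\rangle$. Since $\tau^{-n}=\theta$, Cauchy–Schwarz and (10) prove (i).

*(ii) A dense separated block.* We imitate the packing of Ford circles. For $0\le k\le\Delta/\log100$, layer $k$ consists of the points $(t,100^{-k}e^{-\Delta/2})$ with $t\in100^{-k}\mathbb Z^n$. Delete such a point if, for some $0\le k'<k$, the Euclidean distance from $t$ to $100^{-k'}\mathbb Z^n$ is less than $10^{-k-k'}$. The fraction deleted from a layer is at most $\sum_{l\ge1}3^n10^{-nl}\le1/3$.

Any two remaining points satisfy $|t-t'|^2\ge\sigma\sigma'e^\Delta$. They therefore form a $\Delta$-separated, $\mathbb Z^n$-periodic set $S_0$, with

$$\sum_{(t,\sigma)\in S_0,\ t\in[0,1)^n}\sigma^n\gtrsim\theta\Delta.\tag{11}$$

Its scales occupy $O(\Delta)$ octaves, and $\theta\Delta\lesssim1$. Every Schwartz function $h$ is bounded by a multiple of $P_1$, so (10) gives

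$$\Big\|\sum_{x\in S_0}c_xh_x\Big\|_2\le C_h\|c\|_2.\tag{12}$$

This bound survives translation and dilation of $S_0$.

*Greedy approximation.* Put $Q=C_2e^{2\Delta}$ and $\mathcal N(f)=\|\nabla f\|_2+\||z|f\|_2$. Start from $f_0=g$. We construct $f_l$ so that

$$\mathcal N(f_l)\le C_1e^\Delta Q^l\|f_l\|_2,\qquad\|f_l\|_2^2\le(1-c\theta\Delta)\|f_{l-1}\|_2^2.\tag{13}$$

Here $C_1\ge\mathcal N(g)$ is chosen first, and then $C_2$ is taken much larger.

Write $f=f_{l-1}$. Dilate $S_0$ by $p=e^{\Delta/2}Q^{-l}$, so that its scales lie in $[e^{-\Delta}Q^{-l},Q^{-l}]$. Translate it by a uniform vector in $[0,p)^n$, and keep the points with $|t|\le Q^l$. Call the result $S_l$. Then
$$\mathbb E\sum_{x\in S_l}|\langle f,g_x\rangle|^2=\sum_{\substack{(t,\sigma)\in S_0\\t\in[0,1)^n}}\sigma^n\int_{|t'|\le Q^l}\Big|\int f(t'+p\sigma z)g(z)\,dz\Big|^2dt'.$$
The inner integral, truncated to $|t'|\le Q^l$, differs from $(\int g)f$ in $L^2$ by at most $CQ^{-l}\mathcal N(f)\le C(C_1/C_2)\|f\|_2$. By (11), the expectation is therefore $\gtrsim\theta\Delta\|f\|_2^2$. Fix a translation for which the sum is at least its expectation.

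Let $Tc=\sum_{S_l}c_xg_x$ and $\beta=1/(2C_g^2)$, and set $f_l=f-\beta TT^*f$. By (12),
$$\tfrac14\|f\|_2^2\le\|f_l\|_2^2\le\|f\|_2^2-\beta\|T^*f\|_2^2.$$
This proves the second part of (13). Applying (12) to $g$, $\partial_ig$ and $z_ig$ gives $\mathcal N(f_l)\le\mathcal N(f)+Ce^\Delta Q^l\|f\|_2$. The first part follows when $C_1\ge4C$ and $Q\ge4$.

The scales of different blocks, and of $o$, differ by factors of at least $e^\Delta$. So $\{o\}\cup S_1\cup\dots\cup S_J$ is $\Delta$-separated. It lies within $O(\Delta J)$ of $o$. Since $|S_l|\le(3e^\Delta Q^{2l})^n$, it has at most $e^{C_3\Delta J}$ points. Take $J=\lfloor\log s/(C_3\Delta)\rfloor$. Then $f_J$ has coefficient $1$ on $g_o$, and $\|f_J\|_2^2\le e^{-c\theta\Delta J}\lesssim s^{-c'\theta}$. ∎

### D. Proof of Theorem 3

For $\sigma\in[e^{-R/2},1]$, let
$$T_\sigma=\{(\sigma e^{R/8}j,\sigma):j\in\mathbb Z^n,\ |j|\le e^{R/8}\}.$$
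By (2), this set lies in $\mathcal X$ and is $R/4$-separated. It has $N\ge e^{R/8}$ points. Choose the support uniformly among its $s$-element subsets. The random amplitudes give $\mathbb E\|\Phi\mu_0\|^2=s$.

We next choose $\sigma$ and a set $I$ of values of $\omega$. For general features, take $\sigma=1$ and let $I$ contain every $\omega$. For Fourier features, take $M=C\kappa^{-2}$, with $C$ so large that $|\hat g|^2$ has mass at most $\kappa^2/64$ outside $\{M^{-1}\le|\xi|<M\}$. The bands $\{M^{-1}\le\sigma|\omega|<M\}$, for $\sigma=M^{-2i}\in[e^{-R/2},1]$, are disjoint. One of them, $I$, has $\Lambda(I)\le4\log M/R$. Fix this band and its $\sigma$.

In both cases, the coordinates of $\Phi\mu_0$ with $\omega_k\notin I$ have expected squared norm at most $\kappa^2s/64$. By Markov's inequality, with probability at least $\frac12-\frac3{16}>\frac14$, all the following hold:

- the decoder locates $\mu_0$;
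- $\|\Phi\mu_0\|\le4\sqrt s$;
- the coordinates outside $I$ have norm at most $\kappa\sqrt s/2$;
- at most $16m\Lambda(I)$ of the $\omega_k$ lie in $I$.

Fix $\omega_1,\dots,\omega_m$ with the last property. In the coordinates belonging to $I$, take a $\kappa\sqrt s/2$-net of the ball of radius $4\sqrt s$, and extend its points by zero. The net can be chosen with at most $(17/\kappa)^{32m\Lambda(I)}$ points. On the event above, one of them is an allowed observation of $\mu_0$.

At each net point, the decoder's output is within distance $1$ of at most $s$ elements of $T_\sigma$. The random support contains at least $s/2$ of these with probability at most $2^s(s/N)^{s/2}\le e^{-sR/64}$. Hence
$$\tfrac14\le(17/\kappa)^{32m\Lambda(I)}e^{-sR/64},$$
which gives both bounds. ∎

### E. Proof of Theorem 4

*Step 1: dual atoms.* We cancel the moments of $g^a$ using faint, wide atoms. Let $I_0=\{l\in\mathbb Z_{\ge0}^n:|l|_1<n\}$. For $\beta,l\in I_0$, the moment of order $\beta$ of $g_{(\tau l,\tau)}$ is $\tau^{n/2+|\beta|}A_{\beta l}$, where $A_{\beta l}=\int(l+z)^\beta g(z)\,dz$.

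The matrix $(A_{\beta l})$ is invertible. Indeed, convolution with $g$ is invertible on polynomials of degree less than $n$, and such polynomials are determined by their values on $I_0$. Thus there are coefficients $\gamma_{al}=O(\tau^{-n/2})$ with
$$\psi^a=g^a-\sum_{l\in I_0}\gamma_{al}\,g_{(\tau l,\tau)}\in\mathcal S_0,\qquad0\le a\le d.$$
Below, $\tau$ is a large constant, and $\Delta_0$ and $R_0$ are chosen after it.

Let $M_{(i,a'),(j,a)}=\langle\psi^a_{x_j},g^{a'}_{x_i}\rangle$. Its diagonal blocks are $I+O(\tau^{-n/2})$. Split the other blocks into matrices $M_k$, according to whether $x_j\in S_k(x_i)$. By (6), the absolute row sums of $M_k$ are at most $C_\tau e^{-\Delta_0/8}2^{-3|k|n/8}$. By (5), its absolute column sums are at most $C_\tau2^{|k|n/2}$. Interpolating between $\ell^\infty$ and $\ell^1$ gives
$$\|M_k\|_{4\to4}\le C_\tau e^{-3\Delta_0/32}\,2^{-5|k|n/32}.$$
These bounds are summable in $k$. So $M-I$ can be made arbitrarily small on both $\ell^4$ and $\ell^\infty$.

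For $q\in\mathbb C^{s(d+1)}$, let $|q|_4$ be the $\ell^4$ norm for the uniform probability on coordinates. In particular, $|q|_4\le|q|_\infty$. Define
$$h_q=\sum_{j,a}(M^{-1}q)_{ja}\psi^a_{x_j},\qquad\eta_q(x)=\int h_qg_x.$$
Then $\Psi\eta_q=q$. Estimate (6), with Schur's test for the second bound, gives

$$\|\eta_q\|_{C^2}\lesssim|q|_\infty,\qquad\|h_q\|_2^2\lesssim s|q|_4^2.\tag{14}$$

If $u$ lists unit-modulus values and zero derivatives, then $\eta_u$ satisfies (8) with $\varepsilon_*/2$. Indeed, $M^{-1}u-u$ and $\psi^a-g^a$ are small, and by (6) the spikes other than the nearest contribute at most $C_\tau e^{-\Delta_0/16}$.

*Step 2: one batch of measurements.* The function $h_q$ is a finite combination of atoms $g_x$ and their first derivatives, at points within distance $2R$ of $o$. Let $\xi_q(\omega)$ be the same combination of the $\overline{\varphi_\omega(x)}$ and their derivatives. Then
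$$\mathbb E[\xi_q\varphi_\omega(x)]=\eta_q(x),\qquad\mathbb E|\xi_q|^2=\|h_q\|_2^2,\qquad|\xi_q|\lesssim Ls|q|_4.$$

Let $\hat\eta_q$ be the average of $\xi_q(\omega_k)\varphi_{\omega_k}$ over a batch of $\nu\ge\gamma L^2s$ indices, where $\gamma\ge3$. Put $\zeta=\hat\eta_q-\eta_q$, $V=R+\log(L^2s)$ and $\beta=(V+\log\gamma)/\gamma$. We claim that

$$\mathbb E|\Psi\zeta|_4\lesssim\gamma^{-1/2}|q|_4,\qquad\mathbb E\|\zeta\|_{C^2}\lesssim(\beta+\sqrt\beta)\,|q|_4.\tag{15}$$

Take $|q|_4=1$. Each $D^\alpha\zeta(x)$ is an average of independent centred variables whose modulus and variance are both $O(L^2s)$. Its fourth moment is thus $O(\gamma^{-2})$, which proves the first bound.

For the second, note that $\|\zeta\|_{C^3}\lesssim L^2s$. We may therefore restrict to a net of mesh $(\gamma L^2s)^{-1}$, at a cost $O(1/\gamma)$. Such a net needs $O(e^{nR}(\gamma L^2s)^d)$ points. Bernstein's inequality and a union bound finish the proof of (15).

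Finally, $\hat\eta_q=\Phi^\top p$, where $p_k=\sqrt m\,\xi_q(\omega_k)/\nu$ on the batch and $p_k=0$ elsewhere. By (14),

$$\mathbb E\|p\|\lesssim\sqrt{sm/\nu}\,|q|_4.\tag{16}$$

*Step 3: golfing.* Let $A$ be a large constant. Use $J=\lceil2V\rceil$ disjoint batches, of sizes $\nu_l=\lceil\gamma_lL^2s\rceil$, where $\gamma_l=A\max(2^{-l}V,1)$. Their total size is $m_0\lesssim AL^2sV$, and $m_0/\nu_l\lesssim2^l$. For now, take $m=m_0$.

Given $q_0=q$, set $q_l=q_{l-1}-\Psi\hat\eta_{q_{l-1}}$, using batch $l$. Thus $q_l=-\Psi\zeta_l$, where $\zeta_l$ is that batch's error. Let $Gq$ be the sum of the corresponding vectors $p$, and put $Zq=q_J$. The maps $G$ and $Z$ are linear, and
$$\Psi\Phi^\top G=I-Z,\qquad\Phi^\top Gq=\eta_q+\sum_{l=1}^J\zeta_l+\sum_{l=1}^{J-1}\eta_{q_l}.$$

By independence and (15), $\mathbb E|q_l|_4\le4^{-l}|q|_4$ for large $A$. By (14), $\|\eta_{q_l}\|_{C^2}\lesssim\|\zeta_l\|_{C^2}$. Batch $l$ has $\beta\le2^{l+1}(\log A)/A$. Summing (15) and (16) therefore gives
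$$\mathbb E\|\Phi^\top Gq-\eta_q\|_{C^2}\lesssim\sqrt{\frac{\log A}A}\,|q|_4,\qquad\mathbb E\|Gq\|\lesssim\sqrt s\,|q|_4.$$

Apply these estimates to $u$ and to each coordinate vector $\mathbf e_i$. Note also that $\mathbb E|Z\mathbf e_i|_\infty\le4^{-J}\le e^{-R}s^{-2}$. For large $A$, Markov's inequality shows that, with probability at least $3/4$,
$$\|\Phi^\top Gu-\eta_u\|_{C^2}\le\varepsilon_*/4,\qquad\|Gu\|\lesssim\sqrt s,\qquad\|Z\|_{\infty\to\infty}\lesssim e^{-R}/s,$$
$$\sum_i\|\Phi^\top G\mathbf e_i\|_{C^2}\lesssim s,\qquad\sum_i\|G\mathbf e_i\|\lesssim s^{3/2}.$$

Set $p=G(I-Z)^{-1}u$ and $\eta=\Phi^\top p$. Replacing $u$ by $(I-Z)^{-1}u$ changes each coordinate by $O(e^{-R}/s)$. It thus changes the function by $O(e^{-R})$ in $C^2$, and the vector by $O(\sqrt s)$. For large $R_0$, Lemma 2 applies, and

$$\Psi\eta=u,\qquad\|\eta\|_{C^2}\lesssim1,\qquad\|p\|\lesssim\sqrt s,\qquad\eta\text{ satisfies (9)}.\tag{17}$$

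For general $m$, repeat this on $B=\lfloor m/m_0\rfloor$ disjoint groups. By Hoeffding's inequality, at least half succeed with probability at least $1-e^{-B/8}$. Their vectors have disjoint supports and norms $O(\sqrt{sB})$, so their average satisfies (17).

Separation forces $s\lesssim e^{nR}$, and hence $V\lesssim R+\log L$. Under the hypothesis on $m$, each fixed $u$ therefore has a certificate (17) with probability at least $1-\rho/100$.

*Step 4: stability.* By Markov's inequality, with probability at least $1-\rho$ there are certificates both for $u_j=\bar a_j/|a_j|$ and for all but a fraction $1/50$ of the patterns in $\{\pm1\}^s$.

Let $\eta=\Phi^\top p$ be the first certificate. Write $r=\Phi(\hat\mu-\mu_0)$, and let $\mathcal I$ be the integral in (3). By (9), $|\hat\mu|(\mathcal X)-\operatorname{Re}\int\eta\,d\hat\mu\ge c_*\mathcal I$. Comparing the objective at $\hat\mu$ and $\mu_0$ gives
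$$c_*\mathcal I+\frac{\|r-w\|^2}{2\lambda}\le\frac{\delta^2}{2\lambda}+\|p\|\|r\|.$$
Since $\lambda=\delta/\sqrt s$, we obtain $\|r\|\lesssim\delta$ and $\mathcal I\lesssim\sqrt s\,\delta$.

Put $z_j=\hat\mu(B_j)-a_j$. By the Paley–Zygmund inequality, at least $1/12$ of the sign patterns satisfy $|\sum_j\epsilon_jz_j|^2\ge\|z\|_2^2/2$. One of them has a certificate $\eta'=\Phi^\top p'$. We have $|\eta'(x)-\epsilon_j|\lesssim\operatorname{dist}(x,x_j)^2$ on $B_j\cap\mathcal X$, and $|\eta'|\le1$ elsewhere. Hence
$$\|z\|_2\lesssim\Big|\int\eta'\,d(\hat\mu-\mu_0)\Big|+\mathcal I\le\|p'\|\|r\|+\mathcal I\lesssim\sqrt s\,\delta.\qquad∎$$

*Remark.* For the existence of such certificates, the order $sR$ is necessary with no logarithmic loss when $s\le e^{R/16}$. The restrictions of the functions $\Phi^\top p$ to the set $T_1$ of Section IV-D form a space of real dimension at most $2m$. By (9), certificates for different supports in $T_1$ lie in its unit ball for the supremum norm, and are $c_*$ apart. So at most $(1+2/c_*)^{2m}$ supports have a certificate, out of $\binom Ns\ge e^{sR/16}$.
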